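# Hard Negative Mining by Rank Makes Contrastive Representations Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning is usually explained by alignment and uniformity, and hard negative mining is regarded as a way of promoting uniformity. We show that when negatives are weighted by rank, as in Bayesian contrastive learning (BCL) and top-$k$ mining, the optimal representation is instead a sparse code. Take any number $N\ge2$ of negatives, any temperature, and any nonconstant weights that increase with the similarity rank. Then every minimizer has an orthonormal basis in which an embedding keeps, on average, all but $\varepsilon$ of its energy on a number of coordinates independent of the dimension $d$. No sparsity is assumed of the data or imposed on the encoder. We require only that augmentations can be aligned well, as they can for $d\log d$ images whose augmentations do not collide. For a broad class of weights at high temperature, the minimizers in large dimension are exactly the signed one-hot codes. At low temperature the code must use many features at once. Weights that decrease with rank force the effective rank to stay bounded. The BCL family therefore has an explicit phase transition, with InfoNCE at the critical point.

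## 1. Introduction

Self-supervised contrastive learning trains an encoder to bring two views of an input together and to separate them from other inputs (van den Oord et al., 2018; Chen et al., 2020). The standard description of the result is due to Wang & Isola (2020): positive pairs are aligned, and embeddings are spread uniformly over the sphere. A uniform embedding is dense in every basis, and its coordinates are nearly Gaussian (Betser et al., 2026).

Many methods do not treat all negatives equally. They emphasize *hard negatives*, which resemble the anchor, or suppress suspected *false negatives*, which share its class. Liu, Wang & Li (2023) unify the two practices in the BCL loss. Their weights depend only on the empirical distribution function of the scores, that is, on the rank of each negative. They motivate the mining side of BCL by uniformity, as Wang & Liu (2021) do for top-$k$ mining. Their analysis treats the loss as an estimator for a fixed encoder, and leaves open which representation the loss prefers.

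Rank weights do not flatten out when the scores become small. In dimension $d$, dense embeddings have scores of size $d^{-1/2}$ with random signs. Under a smooth loss the signs cancel and leave a cost of order $1/d$. Under rank weights they do not cancel, and the loss acts as an $\ell_1$ penalty on inner products. To reduce this penalty, an encoder must make most pairs much closer to orthogonal than random vectors are.

In this work we prove that the only way to do so is to form a sparse code. Minimizers with mining weights have effective rank of order $d$, while each embedding is approximated by $O(1)$ vectors of one common orthonormal basis (Theorem 3.4). The loss is rotation invariant, so this basis arises by symmetry breaking. The main tool is an inverse theorem for measures on the sphere with small mean absolute inner product (Lemma 3.3). We also show that the number of active features grows as the temperature falls (Theorem 3.5), find the exact minimizers at high temperature (Theorem 3.6), and prove that debiasing weights concentrate the spectrum (Theorem 3.7).

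## 2. Related Work

Let $(x,x^+)$ be a positive pair whose marginals both equal the data distribution. Let $x'_1,\dots,x'_N$ be further independent data points, with $N\ge2$. An encoder is a measurable map $f$ into the unit sphere $\mathbb S^{d-1}$. Write $s^+=\langle f(x),f(x^+)\rangle$ and $s_i=\langle f(x),f(x'_i)\rangle$, and order the latter as $s_{(1)}\ge\dots\ge s_{(N)}$, breaking ties arbitrarily. For a temperature $t$ and weights $\omega_i\ge0$, the rank-weighted loss is
$$
\mathcal L_\omega(f)=\mathbb E\Big[-\log\frac{e^{s^+/t}}{e^{s^+/t}+\sum_{i=1}^N\omega_i\,e^{s_{(i)}/t}}\Big].\tag{1}
$$
The choice $\omega_i=1$ gives InfoNCE. In that case, as $N\to\infty$, encoders with uniform output are exactly the minimizers of the repulsive term whenever they exist (Wang & Isola, 2020, Theorem 1). The choice $\omega_i=\mathbf 1\{i\le k\}$ gives the hard contrastive loss of Wang & Liu (2021).

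Chuang et al. (2020) and Robinson et al. (2021) correct the negatives using score values. Robinson et al. describe the optimal geometry for worst-case negatives drawn from other classes. Jiang et al. (2023) prove neural collapse for supervised hard negative sampling. Both of these geometric results use labels. Cross-polytopes are known to arise as optima when there are exactly $2d$ samples (Cho et al., 2023; Koromilas et al., 2024), whereas in Theorem 3.6 a continuum of samples collapses to one.

Sparse contrastive features have been obtained by assuming a sparse model for the data (Wen & Li, 2021), or by constraining the features to be nonnegative (Wang et al., 2024; Qin et al., 2026). We know of no earlier proof that a rotation-invariant contrastive loss creates sparsity on its own.

The closest mathematical result is that of Ehler & Okoudjou (2012). For independent copies $X,Y$ of a random unit vector, $\mathbb E|\langle X,Y\rangle|$ is at least $1/d$, with equality only for an orthonormal basis up to signs. Bilyk et al. (2019, 2023) study exact minimizers of related two-point and three-point energies. Lemma 3.3 describes all measures within any constant factor of the minimum. Golovnev et al. (2018) prove an algebraic statement of a similar kind for sparse low-rank matrices.

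Our proofs borrow three ideas. These are random projection followed by winner-take-all (Dasgupta et al., 2017), polynomial approximation of functions of a sparse matrix (Demko et al., 1984), and the exchangeability argument for ridge regression (Mourtada & Rosasco, 2022).

## 3. The Proposed Analysis

### 3.1. Mining Weights and Debiasing Weights

Put $\lambda=1/t$, $M=\sum_i\omega_i$ and $p_i=\omega_i/M$. We call nonconstant weights *mining* if $\omega_1\ge\dots\ge\omega_N$ and $M\ge1$, and *debiasing* if $\omega_1\le\dots\le\omega_N$. Two numbers summarize them:
$$
\kappa=\tfrac12\sum_i\big|p_i-\tfrac1N\big|,\qquad B=N\max_i p_i .
$$
For top-$k$ mining, $\kappa=1-k/N$ and $B=N/k$. Throughout, $C$ denotes an absolute constant that may change from line to line.

BCL has an accuracy parameter $\alpha\in(\frac12,1)$, a hardness $\beta\in[\frac12,1]$, and class priors $\tau^+$ and $\tau^-=1-\tau^+$. Its weight can be written as
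$$
\omega=\frac{\nu(1-\Phi)+(1-\nu)\Phi}{\bar\alpha(1-\Phi)+(1-\bar\alpha)\Phi},\qquad
\nu=\frac{(1-\beta)\alpha}{(1-\beta)\alpha+\beta(1-\alpha)},\qquad
\bar\alpha=\alpha\tau^-+(1-\alpha)\tau^+,
$$
where $\Phi\in[0,1]$ is a strictly increasing function of the empirical distribution function of the score. This ratio increases in $\Phi$ if $\nu<\bar\alpha$ and decreases if $\nu>\bar\alpha$. Define
$$
\beta_c=\frac{\alpha(1-\bar\alpha)}{\alpha(1-\bar\alpha)+(1-\alpha)\bar\alpha}.\tag{2}
$$
Then the BCL weights are debiasing for $\beta<\beta_c$, identically one for $\beta=\beta_c$, and mining for $\beta>\beta_c$.

The data enter through one number:
$$
\eta=\inf_g\Big\{\mathrm{Al}(g)+\mathbb E\langle g(x),g(x_1')\rangle^2\Big\},\qquad \mathrm{Al}(g)=1-\mathbb E\langle g(x),g(x^+)\rangle .
$$
The infimum is over encoders into spheres of all finite dimensions. It is a normalized form of the optimal spectral contrastive loss (HaoChen et al., 2021). It is small in two standard settings.

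- For $n$ equally likely images with disjoint sets of augmentations (Saunshi et al., 2022), the one-hot encoder gives $\eta\le1/n$.
- Call the data *perfectly alignable* if some $g$ has $\mathrm{Al}(g)=0$ and a non-atomic output law. This holds whenever alignment and uniformity can both be perfect. Composing $g$ with a Borel map then realizes every law on every sphere with $\mathrm{Al}=0$, so $\eta=0$.

### 3.2. Calculation of the Excess Loss

Let $q=Me^{-\lambda}/(1+Me^{-\lambda})$. Define the *excess loss* and the *overlap* by
$$
\mathcal E(f)=\frac{\mathcal L_\omega(f)-\log(1+Me^{-\lambda})}{q\lambda},\qquad \mathrm{Ov}(f)=\mathbb E|s_1| .
$$

**Lemma 3.1 (Implicit $\ell_1$ Penalty).** *For mining weights and every encoder $f$,*
$$
\mathrm{Al}(f)+\frac\kappa4\,\mathrm{Ov}(f)\;\le\;\mathcal E(f)\;\le\;\frac{\mathrm{Al}(f)}q+\frac B\lambda\,\mathbb E\big(e^{\lambda s_1}-1\big)_+ .
$$
*Proof.* See Appendix A.1. ∎

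The last term is at most $Be^\lambda\,\mathrm{Ov}(f)$. The excess loss is therefore equivalent to alignment error plus overlap, with constants independent of $d$. A uniform encoder has $\mathrm{Ov}(f)\ge\sqrt{2/(\pi d)}$. The next lemma shows that much smaller values can be reached.

**Lemma 3.2 (Attainable Loss).** *For mining weights and $d\ge(\lambda+5)^2$,*
$$
\inf_f\mathcal E(f)\le CB\Big(\frac{1+\lambda}{d}+e^\lambda\eta\log d\Big).
$$
*Proof.* See Appendix A.2. ∎

### 3.3. Theoretical Analysis

We first show that small overlap has only one explanation.

**Lemma 3.3 (Small Overlap Implies Sparsity).** *Let $X,Y$ be independent copies of a random unit vector in $\mathbb R^d$ with $\mathbb E|\langle X,Y\rangle|\le K/d$, and let $\varepsilon\in(0,1)$.*

*(i) There is an orthonormal basis $e_1,\dots,e_d$ such that*
$$
\mathbb E\max_{|I|\le S}\sum_{i\in I}\langle X,e_i\rangle^2\ge1-\varepsilon,
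$$
*where $S=S(K,\varepsilon)$ does not depend on $d$.*

*(ii) There are unit vectors $y_1,\dots,y_n$ with $n\le16d/\varepsilon$, a threshold $\theta$, and a $d\times n$ matrix $W$ with $\|W\|\le\frac12$, such that the code $h_j=\langle X,y_j\rangle\mathbf 1\{|\langle X,y_j\rangle|>\theta\}$ satisfies*
$$
\mathbb E|X-Wh|^2\le\varepsilon,\qquad \mathbb E\,\#\{j:h_j\ne0\}\le1024K^2/\varepsilon^3 .
$$
*Proof.* See Appendix A.3. ∎

Part (ii) describes a one-layer thresholded sparse autoencoder, of the kind used in interpretability research (Rajamanoharan et al., 2024). For an encoder $f$, put $\Sigma=\mathbb E f(x)f(x)^\top$ and call $1/\operatorname{tr}\Sigma^2$ its *effective rank*. The following is our main result.

**Theorem 3.4 (Sparse Coding).** *Let the weights be mining, let $d\ge(\lambda+5)^2$, and let $\mathcal E(f)\le\inf\mathcal E+\xi$. Put*
$$
K=\frac C\kappa\Big(B(1+\lambda)+Be^\lambda\eta\,d\log d+d\,\xi\Big).
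$$
*Then $f$ has effective rank at least $d/K$, and for every $\varepsilon\in(0,1)$:*

*(i) in some orthonormal basis, the $S(K,\varepsilon)$ largest coordinates of $f(x)$ carry expected energy at least $1-\varepsilon$;*

*(ii) a thresholded autoencoder with at most $16d/\varepsilon$ units, of which at most $1024K^2/\varepsilon^3$ are active on average, reconstructs $f(x)$ with mean squared error at most $\varepsilon$.*

*In particular, fix $t$, $B$ and $\kappa$. If $\eta=O(1/(d\log d))$ and $\xi=O(1/d)$, both sparsity levels are bounded independently of $d$ and $N$.*

*Proof.* Lemmas 3.1 and 3.2 give $\mathrm{Ov}(f)\le4\mathcal E(f)/\kappa\le K/d$. Also $\operatorname{tr}\Sigma^2=\mathbb E s_1^2\le\mathrm{Ov}(f)$. Now apply Lemma 3.3. ∎

The uniform law behaves in the opposite way. A fixed subspace of dimension $o(d)$ captures a constant fraction of its energy with probability $e^{-\Omega(d)}$. Among $O(d)$ vectors there are only $e^{o(d)}$ subsets of size $o(d)$. So the uniform law needs $\Omega(d)$ active units. Since it satisfies the hypothesis of Lemma 3.3 with $K=\sqrt d$, the exponent in $K^2$ cannot be lowered.

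The theorem degrades gradually. For fixed $t,B,\kappa,\varepsilon$, the fraction of active units in (ii) tends to zero as soon as $\eta\log d+\xi=o(d^{-1/2})$. Moreover, the conclusions hold with $K=4d\,\mathcal E(f)/\kappa$ for every encoder and every data distribution. The value of the loss thus certifies sparsity for any architecture.

A sparse code could be trivial, with each input assigned to one of $O(d)$ clusters. At low temperature this does not happen.

**Theorem 3.5 (Distributed Codes at Low Temperature).** *Let the weights be mining, and suppose that $\eta=0$, $t\le\frac13$, $\min(N,d)\ge t^{-4}$ and $\mathcal E(f)\le\inf\mathcal E+1/d$. For any unit vectors $y_1,\dots,y_n$ with $n\le Ld$,*
$$
\mathbb P\Big(\max_j\langle f(x),y_j\rangle^2\ge8t\log\tfrac1t\Big)\le\Big(L+\frac{CB^2}\kappa\Big)\sqrt t .
$$
*Proof.* See Appendix A.4. ∎

Thus, for most inputs, no single feature carries more than $8t\log(1/t)$ of the energy. For fixed $B$, $\kappa$ and $\varepsilon\le\frac14$, the number of active units in Theorem 3.4(ii) lies between constant multiples of $1/(t\log(1/t))$ and $1/t^2$ as $t\to0$. At high temperature we can solve the problem exactly.

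**Theorem 3.6 (Exact Minimizers at High Temperature).** *Let the data be perfectly alignable and the weights mining. Put $w_+=Np_1$ and $w_-=Np_N$, and suppose that*
$$
\lambda e^\lambda<1-w_-,\qquad w_++e^{-\lambda}w_->2 .
$$
*For all $d\ge d_0(\omega,t)$, an encoder minimizes $\mathcal L_\omega$ if and only if $\mathrm{Al}(f)=0$ and $f(x)$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$ for some orthonormal basis.*

*Proof.* See Appendix A.5. ∎

For top-$k$ mining with $k<N/2$, the hypotheses hold whenever $t\ge1.77$. For BCL with $\beta>\beta_c$ and $\tau^+<\frac12$, the sum $w_++w_-$ tends to $\frac{1-\nu}{1-\bar\alpha}+\frac\nu{\bar\alpha}>2$ as $N\to\infty$, so they hold for large $N$ and $t$. The number of clusters is then $2d$, whatever the number of semantic classes.

**Theorem 3.7 (Debiasing Bounds the Effective Rank).** *Let the data be perfectly alignable and the weights debiasing. Put $C_1=B(1+\lambda)e^\lambda$. If $d\ge1+8C_1^2/\kappa^2$, every minimizer of $\mathcal L_\omega$ has a direction of variance at least $\kappa^4/(16BC_1)^2$. In particular, its effective rank is bounded independently of $d$.*

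*Proof.* See Appendix A.6. ∎

For perfectly alignable data and large $d$, these results give the phase diagram of BCL. The middle row is the $N\to\infty$ result of Wang & Isola (2020).

| Hardness | Optimal representation | Effective rank |
|---|---|---|
| $\beta<\beta_c$ | a direction of constant variance | $O(1)$ |
| $\beta=\beta_c$ | uniform, hence dense | $d$ |
| $\beta>\beta_c$ | approximately $O(1)$-sparse | $\Theta(d)$ |

## 4. Numerical Examples

The following are closed-form calculations. We ran no training experiments.

**Location of the transition.** Liu, Wang & Li (2023) recommend $\beta=1-\tau^+$. With $\alpha=0.9$, Eq. (2) gives the values below.

| Classes | 2 | 10 | 100 | 200 |
|---|---|---|---|---|
| $\beta_c$ | 0.900 | 0.664 | 0.521 | 0.511 |
| Recommended $\beta$ | 0.5 | 0.9 | 0.99 | 0.995 |
| Regime | debiasing | mining | mining | mining |

**Size of the effect.** Take their setting $d=128$, $t=0.5$, and let $N\to\infty$. For a perfectly aligned encoder that is uniform or signed one-hot, the loss is an increasing function of $u=\lim\sum_ip_ie^{2s_{(i)}}$.

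With constant weights, the uniform law has $u\le e^{2/d}<1.016$, and the one-hot code has $u=1+(\cosh2-1)/d>1.021$. With the BCL weight $\omega=2\Phi$, obtained at $\tau^+=\frac12$ and $\beta=1$, we have $u=\mathbb Ee^{2\max(s_1,s_2)}$. The uniform law now has $u\ge e^{\mathbb E|s_1|}>1.07$, and the one-hot code has $u\le1+(e^2-1)/d<1.05$. The preference is already reversed at this dimension.

## 5. Conclusion

This paper shows that weighting negatives by rank changes the kind of representation that contrastive learning prefers. When augmentations can be aligned well, mining gives a sparse code of high effective rank, and debiasing gives bounded effective rank. Within the BCL family, the dense uniform solution survives in high dimension at only one value of the hardness.

Our results concern encoders with near-optimal loss. They do not show that gradient descent finds such encoders, or that the sparse features are semantically meaningful. Our bound on $S(K,\varepsilon)$ for orthonormal bases is doubly exponential, unlike the polynomial bound for autoencoders. Improving it, and closing the gap between $1/(t\log(1/t))$ and $1/t^2$, are left for future work.

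**Impact Statement.** This work is theoretical, and we see no societal consequence specific to it.

## Appendix A. Theoretical Analysis

The proofs appear in the following order.

- Lemmas 3.1, 3.2 and 3.3: Appendices A.1, A.2 and A.3.
- Theorems 3.5, 3.6 and 3.7: Appendices A.4, A.5 and A.6.

Below, $X,Y,Y',Y_1,Y_2,\dots$ are independent with a common law $\mu$ on the sphere. When an encoder is given, $\mu$ is the law of $f(x)$. We write $\Sigma=\mathbb EXX^\top$ and $v_\pm=\max(\pm v,0)$, and $\|\cdot\|$ is the operator norm. Auxiliary letters are local to each subsection.

### A.1. Proof of Lemma 3.1

Put $\psi_j=\sum_{i\le j}(p_i-1/N)$. For mining weights this sequence is concave, vanishes at $j=0$ and $j=N$, and has maximum $\kappa$. Hence
$$
\psi_j\ge\frac{\kappa\min(j,N-j)}{N-1}\ge\frac{\kappa\,j(N-j)}{N(N-1)} .
$$
For any real $v_1,\dots,v_N$, summation by parts gives
$$
\sum_ip_iv_{(i)}-\frac1N\sum_iv_i=\sum_{j=1}^{N-1}\psi_j\,(v_{(j)}-v_{(j+1)})\ge\frac\kappa{N(N-1)}\sum_{i<l}|v_i-v_l| .\tag{3}
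$$
For debiasing weights the same argument applies to $-\psi$. In that case the left side of (3) is at most the negative of the right side.

Let $z$ be a bounded symmetric kernel. Put $\bar z(x)=\mathbb Ez(x,Y)$, $\bar z=\mathbb Ez(X,Y)$ and $\Delta=\mathbb E|z(X,Y)-z(X,Y')|$. Jensen's inequality over $Y'$ gives $\Delta\ge\mathbb E|z(X,Y)-\bar z(X)|$. Jensen's inequality over $(X,Y')$, together with symmetry, gives $\Delta\ge\mathbb E|\bar z(Y)-\bar z|$. So $\mathbb E|z(X,Y)-\bar z|\le2\Delta$. Applying (3) to $z_i=z(X,Y_i)$, we obtain for mining weights
$$
\mathbb E\sum_ip_iz_{(i)}\ge\bar z+\frac\kappa2\Delta\ge\bar z+\frac\kappa4\,\mathbb E|z(X,Y)-\bar z| .\tag{4}
$$
For the inner product kernel, $\bar z=|\mathbb EX|^2\ge0$, so the right side is at least $\frac\kappa4\mathrm{Ov}(f)$.

Let $\ell(v)=\log(1-q+qe^v)$ and $u=\sum_ip_ie^{\lambda s_{(i)}}$. By (1),
$$
q\lambda\,\mathcal E(f)=\mathbb E\,\ell\big(\lambda(1-s^+)+\log u\big).
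$$
The function $\ell$ is convex, strictly increasing and 1-Lipschitz, with $\ell(0)=0$ and $\ell'(0)=q$. Thus $\ell(v)\ge qv$. Also $\log u\ge\lambda\sum_ip_is_{(i)}$ by Jensen's inequality. Together with (4), this proves the lower bound. The upper bound follows from
$$
\ell\big(\lambda(1-s^+)+\log u\big)\le\lambda(1-s^+)+q(u-1),\qquad u-1\le\frac BN\sum_i(e^{\lambda s_i}-1)_+ .\qquad∎
$$

For later use, define for arbitrary weights
$$
F(v)=\frac1{q\lambda}\log\Big(1+q\sum_ip_i(e^{\lambda v_{(i)}}-1)\Big),\qquad J(\mu)=\mathbb EF\big(\langle X,Y_1\rangle,\dots,\langle X,Y_N\rangle\big).
$$
The same computation shows that
$$
F(v)\ge\sum_ip_iv_{(i)},\qquad \mathcal E(f)\ge J(\mu)\ \text{ with equality if and only if }\mathrm{Al}(f)=0.\tag{5}
$$

### A.2. Proof of Lemma 3.2

**A sparsifying map.** Let $k=\lceil\lambda\rceil+4$, so that $k\ge5$ and $d\ge k^2\ge2k+1$. For $z\in\mathbb R^d$, order the numbers $|z_i|$ as $a_1\ge\dots\ge a_d$ and put $\Delta=a_k-a_{2k+1}$. Define
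$$
h_i(z)=\min\big\{1,(|z_i|-a_{2k+1})_+/\Delta\big\},\qquad T(z)=h(z)/|h(z)| .
$$
On the null set $\{\Delta=0\}$, let $T$ be a fixed unit vector. Off that set $|h|^2\ge k$. So $T$ is even and has at most $2k$ nonzero entries, each in $[0,k^{-1/2}]$.

We use the Hermite expansion. Let $z,z'$ be standard Gaussian vectors with correlation $s$, and let $H$ be a square-integrable map into a Hilbert space. Then
$$
\mathbb E\langle H(z),H(z')\rangle=\sum_{j\ge0}W_js^j,\qquad W_j\ge0 .
$$
The odd coefficients vanish if $H$ is even. If $H$ lies in the Gaussian Sobolev space, then $\sum_jjW_j=\mathbb E\|\nabla H\|_F^2$.

**Repulsion.** Let $\Psi(s)=\mathbb Ee^{\lambda\langle T(z),T(z')\rangle}-1$. Apply the expansion to the even map $H=\bigoplus_{r\ge1}(\lambda^r/r!)^{1/2}T^{\otimes r}$. Its coefficients sum to $e^\lambda-1$, so $\Psi(s)\le\Psi(0)+(e^\lambda-1)s^2$.

At $s=0$, the two supports are independent uniform subsets of size $2k$. Let $I$ be the size of their intersection. Then $\langle T(z),T(z')\rangle\le I/k$, and
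$$
\mathbb Ee^{I}=\sum_j(e-1)^j\,\mathbb E\binom Ij\le\sum_j(e-1)^j\binom{2k}j\Big(\frac{2k}d\Big)^j\le e^{4(e-1)k^2/d}\le1+\frac{Ck^2}d .
$$
Since $\lambda\le k$, convexity gives $e^{\lambda I/k}-1\le\frac\lambda k(e^I-1)$. Therefore
$$
\Psi(s)/\lambda\le Ck/d+e^\lambda s^2.\tag{6}
$$

**Alignment.** At almost every $z$, only $k$ coordinates of $h$ are locally nonconstant. Each has squared gradient norm $(1+h_i^2+(1-h_i)^2)/\Delta^2\le2/\Delta^2$. So
$$
\|\nabla T\|_F^2\le\|\nabla h\|_F^2/|h|^2\le2/\Delta^2 .
$$
Let $\Lambda(a)=-\log\mathbb P(|z_1|>a)$. The standard Mills ratio bound gives $\Lambda'(a)\le1+a$. The variables $\Lambda(|z_i|)$ are independent standard exponentials. By the representation of Rényi (1953),
$$
\Lambda(a_k)-\Lambda(a_{2k+1})=\sum_{j=k}^{2k}E_j/j
$$
with independent standard exponentials $E_j$. Hence $(1+a_1)\Delta\ge\Gamma/(2k)$, where $\Gamma$ has the Gamma law of shape $k+1$. We have $\mathbb E\Gamma^{-4}=(k-4)!/k!\le Ck^{-4}$ and $\mathbb E(1+a_1)^4\le C\log^2d$. By Cauchy–Schwarz, $\mathbb E\|\nabla T\|_F^2\le C\log d$.

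The map $T$ is bounded, and it is locally Lipschitz outside a finite union of subspaces of codimension at least two. Almost every line parallel to an axis misses that union, so $T$ lies in the Sobolev space. Since $1-s^j\le j(1-s)$ on $[-1,1]$,
$$
1-\mathbb E\langle T(z),T(z')\rangle\le C(1-s)\log d.\tag{7}
$$

**Conclusion.** Let $g$ be an encoder into $\mathbb S^{m-1}$, let $G$ be a $d\times m$ standard Gaussian matrix, and put $f_G(x)=T(Gg(x))$. For fixed $x,x'$, the vectors $Gg(x)$ and $Gg(x')$ have correlation $\langle g(x),g(x')\rangle$. The scores of $f_G$ are almost surely nonnegative, and $1/q\le2e^\lambda$ because $M\ge1$. Lemma 3.1, (6) and (7) give
$$
\mathbb E_G\,\mathcal E(f_G)\le Ce^\lambda\,\mathrm{Al}(g)\log d+B\Big(\frac{Ck}d+e^\lambda\,\mathbb E\langle g(x),g(x'_1)\rangle^2\Big).
$$
Some $G$ does at least as well as the average. Taking the infimum over $g$ completes the proof. ∎

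### A.3. Proof of Lemma 3.3

**Part (i).** Put $\delta=\varepsilon/10$ and $\rho=\delta^2/K$. We have $\|\Sigma\|_F^2=\mathbb E\langle X,Y\rangle^2\le K/d$. So every orthogonal projection $P$ of rank at most $\rho d$ satisfies
$$
\mathbb E|PX|^2=\operatorname{tr}(P\Sigma)\le\sqrt{\rho d}\,\sqrt{K/d}=\delta.\tag{8}
$$

*Step 1: choose linearly independent samples.* Let $\mathcal T=\{y\in\mathbb S^{d-1}:\mathbb E|\langle X,y\rangle|\le K/(\delta d)\}$. By Markov's inequality, $\mu(\mathcal T)\ge1-\delta$. Given $y_1,\dots,y_{j-1}$, let $\mathcal T_j$ consist of the points of $\mathcal T$ whose squared distance from their span is at least $\delta$. Stop if $\mu(\mathcal T_j)<\delta$. Otherwise draw $y_j$ from $\mu$ conditioned on $\mathcal T_j$.

The process stops after at most $d$ draws. For every outcome, the final span $V_0$ satisfies $\mathbb E\operatorname{dist}(X,V_0)^2\le3\delta$. Each draw has conditional density at most $1/\delta$ with respect to $\mu$, and all earlier points lie in $\mathcal T$. Hence, for $i<j$,
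$$
\mathbb E\big[|\langle y_i,y_j\rangle|\,\mathbf 1\{y_j\text{ is drawn}\}\big]\le K/(\delta^2d).
$$
Fix an outcome with $\sum_{i\ne j}|\langle y_i,y_j\rangle|\le Kd/\delta^2$.

*Step 2: control the Gram matrix.* Discard every $y_i$ with $\sum_{j\ne i}|\langle y_i,y_j\rangle|>K/(\delta^2\rho)$. At most $\rho d$ vectors are discarded. Let $A$ be the matrix of the $n$ remaining columns, $V$ their span, and $G=A^\top A$. By (8),
$$
\mathbb E\operatorname{dist}(X,V)^2\le4\delta .
$$
The absolute row sums of $G$ are at most $R=1+K/(\delta^2\rho)$, so its spectrum lies in $(0,R]$. Its trace is $n\le d$. Its determinant is the product of the squared distances of each column from the span of the earlier ones, so $\det G\ge\delta^d$.

Put $\sigma=(\delta/e)^{1/\rho}$, and let $r$ be the number of eigenvalues of $G$ below $\sigma$. Bounding each other eigenvalue $v$ by $e^v$ gives $\delta^d\le\sigma^re^d$. Thus $r\le\rho d$.

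*Step 3: orthogonalize.* The columns of $U=AG^{-1/2}$ form an orthonormal basis of $V$. Extend it to a basis of $\mathbb R^d$, and let $c=U^\top X$. The polynomials
$$
Q_D(v)=R^{-1/2}\sum_{j<D}\binom{2j}j4^{-j}(1-v/R)^j
$$
increase to $v^{-1/2}$ on $(0,R]$, uniformly on $[\sigma,R]$. Choose $D=D(K,\varepsilon)$ so that $\sqrt v\,Q_D(v)\ge1-\sqrt\delta$ on $[\sigma,R]$. Put
$$
c'=Q_D(G)A^\top X=Q_D(G)G^{1/2}c .
$$
Then $|c'|\le1$. The eigenvalues in $[\sigma,R]$ contribute at most $\delta$ to $\mathbb E|c-c'|^2$. The other $r$ eigenvalues contribute at most $\delta$ by (8). So $\mathbb E|c-c'|^2\le2\delta$.

*Step 4: truncate.* The matrix $I-G/R$ has norm at most $2$ on $\ell_1$, so $Q_D(G)$ has norm at most $2^D$ there. The columns of $A$ lie in $\mathcal T$, so $\mathbb E\|c'\|_1\le2^DK/\delta$. Let $c''$ keep the $S$ largest entries of $c'$ in absolute value. Each dropped entry has size at most $S^{-1/2}$, so
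$$
\mathbb E|c'-c''|^2\le\frac{2^DK}{\delta\sqrt S}\le\delta\qquad\text{for }S=\lceil4^DK^2/\delta^4\rceil .
$$
Finally, $\mathbb E|X-Uc''|^2\le4\delta+2(2\delta+\delta)=\varepsilon$. The best $S$-term approximation of $X$ in this basis does at least as well, which proves (i).

**Part (ii).** Put $n=\lfloor16d/\varepsilon\rfloor$ and $\theta=\varepsilon^2/(32K)$. Let $A$ have columns $Y_1,\dots,Y_n$, and define
$$
H=I+AA^\top,\qquad W=H^{-1}A,\qquad c=A^\top X .
$$
The singular values of $W$ have the form $v/(1+v^2)$, so $\|W\|\le\frac12$. Also $X-Wc=H^{-1}X$.

Put $b=X^\top H^{-1}X$, so that $|H^{-1}X|^2\le b\le1$. By the Sherman–Morrison formula,
$$
X^\top(H+XX^\top)^{-1}X=\frac b{1+b}\ge\frac b2 .
$$
The $n+1$ quantities $v^\top(H+XX^\top)^{-1}v$, for $v=X,Y_1,\dots,Y_n$, are exchangeable and sum to at most $d$. So $\mathbb Eb\le2d/(n+1)\le\varepsilon/8$.

Next, $\mathbb E\|c\|_1\le16K/\varepsilon$. Thresholding gives $|c-h|^2\le\theta\|c\|_1$ and $\#\{j:h_j\ne0\}\le\|c\|_1/\theta$. Therefore
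$$
\mathbb E|X-Wh|^2\le2\,\mathbb Eb+\tfrac12\,\mathbb E|c-h|^2\le\frac\varepsilon2,\qquad \mathbb E\,\#\{j:h_j\neq0\}\le\frac{512K^2}{\varepsilon^3}.
$$
These expectations include the randomness of $A$. Divide each quantity by its bound and add them. Some realization of $A$ makes the sum of the conditional expectations at most $2$, so it satisfies both bounds up to a factor of two. ∎

### A.4. Proof of Theorem 3.5

For mining weights, $F$ is the maximum of the smooth convex functions obtained by fixing an assignment of weights to coordinates. Write $s=(s_1,\dots,s_N)$, let $s_+$ be its coordinatewise positive part, and choose an assignment that attains the maximum at $s_+$. At that point, the partial derivatives in the zero coordinates are at most $B/N$. By convexity,
$$
F(s)\ge F(s_+)-\frac BN\sum_i(s_i)_- .
$$
Together with (5) and Lemmas 3.1 and 3.2, this gives
$$
\mathbb EF(s_+)\le\mathcal E(f)+B\,\mathrm{Ov}(f)\le\frac{CB^2\lambda}{\kappa d}.\tag{9}
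$$

Put $r=4\log\lambda/\lambda$, $\pi(x)=\mathbb P(\langle x,Y\rangle\ge r)$ and $\pi_0=\lambda^{-3/2}/d$. We may assume $2r\le1$, since otherwise the event in the theorem is empty.

Let $m=\#\{i:s_i\ge r\}$ and $a=\lambda^4/2\le e^{\lambda r}-1$. We have $\sum_{i\le m}p_i\ge m/N$, and $\log(1+qv)\ge q\log(1+v)$ for $v\ge0$. Hence $\lambda F(s_+)\ge\log(1+am/N)$.

Given an anchor with $\pi(X)>\pi_0$, the count $m$ dominates a $\mathrm{Bin}(N,\pi_0)$ variable. Using $\log(1+v)\ge v-v^2/2$, together with $a\pi_0\le\frac12$ and $a\le N/2$, we get
$$
\lambda\,\mathbb E[F(s_+)\mid X]\ge a\pi_0-\frac{a^2}2\Big(\pi_0^2+\frac{\pi_0}N\Big)\ge\frac{a\pi_0}2=\frac{\lambda^{5/2}}{4d}.
$$
By (9), $\mathbb P(\pi(X)>\pi_0)\le CB^2\sqrt t/\kappa$.

It remains to bound the measure of
$$
\mathcal A=\{x\in\mathbb S^{d-1}:\pi(x)\le\pi_0,\ \max_j\langle x,y_j\rangle^2\ge2r\}.
$$
Suppose $l$ unit vectors have pairwise inner products below $r$, and each has inner product at least $\sqrt{2r}$ with one fixed unit vector. Computing the squared norm of their sum gives $2rl^2\le l+rl^2$, so $l\le1/r$.

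A maximal subset of $\mathcal A$ with pairwise inner products below $r$ therefore has at most $2n/r$ points. The caps $\{y:\langle x,y\rangle\ge r\}$ around these points cover $\mathcal A$, and each has measure at most $\pi_0$. Thus $\mu(\mathcal A)\le2n\pi_0/r\le L\sqrt t$. Adding the two bounds proves the theorem. ∎

### A.5. Proof of Theorem 3.6

Let $\mu^*$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. By (5) and perfect alignability, it suffices to show that every $\mu$ with $J(\mu)\le J(\mu^*)$ is an orthogonal image of $\mu^*$.

In this proof, constants in $O(\cdot)$ depend only on $\omega$ and $t$. The notation $o(1)$ refers to $d\to\infty$, uniformly over such $\mu$, with $\delta\in(0,\frac12)$ fixed. By Lemma 3.1, $\mathbb E|\langle X,Y\rangle|=O(1/d)$, and so $\|\Sigma\|\le\|\Sigma\|_F=o(1)$.

Write $s(x,y)=\langle x,y\rangle$. A kernel without arguments is evaluated at $(X,Y)$. Define
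$$
m=\mathbb EX,\qquad V=\mathbb Es^2-\tfrac1d=\|\Sigma-\tfrac1dI\|_F^2,\qquad D(x)=\mathbb E\,|s(x,Y)|\big(1-|s(x,Y)|\big).
$$
Put $D=\mathbb ED(X)$ and $Z=D+V+|m|^2$. We will show that $Z=0$.

**Step 1: separate the rare pairs.** Define
$$
h=|s|\mathbf 1\{s<-\delta\},\qquad r(y)=\mathbb Eh(X,y)^2,\qquad g(x,y)=\frac{h(x,y)}{\sqrt{r(y)}},
$$
with $g=0$ when $r(y)=0$. Let $\Gamma(y,y')=\mathbb E\,g(X,y)g(X,y')$. Since $\mathbb Eg(X,y)^2\le1$, we have $0\le\Gamma\le1$. Call a pair *rare* if $|s|>\delta$ or $\Gamma>\delta$. This relation is symmetric.

For every $x$, Chebyshev's inequality gives $\mathbb P(|s(x,Y)|>\delta)\le u_0:=\|\Sigma\|/\delta^2$. By Cauchy–Schwarz, $\mathbb E_X(\mathbb E_Yg(X,Y))^2\le u_0$. A second application gives $\mathbb E\Gamma(x,Y)\le\sqrt{u_0}$. So, uniformly in $x$,
$$
\mathbb P\big((x,Y)\text{ is rare}\big)\le u_0+\sqrt{u_0}/\delta=o(1).\tag{10}
$$
Split $s=b+z$, where $b=s$ on rare pairs and $b=0$ elsewhere. Then $|z|\le\delta$. Put
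$$
\bar z=\mathbb Ez,\qquad\zeta=\mathbb E|z|,\qquad D_b=\mathbb E|b|(1-|b|),\qquad Q=\mathbb Eb_+-\mathbb Eb_-^2 .
$$
Note that $\zeta\le2D$ and $D\le D_b+\zeta$.

**Step 2: a three-point inequality.** Expanding a square gives
$$
0\le\mathbb E_X\Big|\sqrt{r(X)}\,X+\mathbb E_Y[g(X,Y)Y]\Big|^2=\mathbb Eh^2-2\,\mathbb E\Big[h^2\sqrt{\tfrac{r(X)}{r(Y)}}\Big]+\mathbb E[\Gamma s].
$$
Almost surely, $h>0$ implies that $r(X)$ and $r(Y)$ are positive. Exchanging $X$ and $Y$ and using $v+1/v\ge2$ shows that the middle expectation is at least $\mathbb Eh^2$. Hence
$$
\mathbb Eh^2\le\mathbb E[\Gamma s]\le\mathbb Eb_++\delta\zeta .
$$
Also $\mathbb Eb_-^2\le\mathbb Eh^2+2\delta D_b$. Therefore
$$
Q\ge-2\delta(D_b+\zeta).\tag{11}
$$

**Step 3: expand the loss.** Let $\mathbf s,\mathbf b,\mathbf z$ be the vectors of kernel values at $(X,Y_i)$ for $i\le N$. The function $F$ is Lipschitz and $F(0)=0$. So $F(\mathbf s)-F(\mathbf b)-F(\mathbf z)$ is $O(\sum_j|z_j|)$, and it vanishes when no index is rare. An index with $z_j\ne0$ is not rare, and the indices are independent given $X$. By (10), the expectation of this difference is $o(1)\zeta$. Using (4) and (5),
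$$
J(\mu)\ge\mathbb EF(\mathbf b)+\bar z+\tfrac\kappa4\mathbb E|z-\bar z|-o(1)Z.\tag{12}
$$

Let $\varphi(v)=F(v,0,\dots,0)$ and $R(\mathbf v)=F(\mathbf v)-\sum_i\varphi(v_i)$. The remainder $R$ is Lipschitz, and it vanishes on vectors with at most one nonzero entry.

Put $\hat s=\operatorname{sign}(s)\mathbf 1\{|s|>\frac12\}$. This kernel is supported on rare pairs, and $|b-\hat s|\le|s-\hat s|\le2|s|(1-|s|)$. The difference $R(\mathbf b)-R(\hat{\mathbf s})$ vanishes unless at least two indices are rare. By (10), its expectation is $o(1)D$.

Let $\pi(x)=(\pi_+(x),\pi_-(x))$ be the probabilities that $\hat s(x,Y)=\pm1$. Then $\mathbb E[R(\hat{\mathbf s})\mid X]=\Pi(\pi(X))$, where $\Pi$ is a polynomial that depends only on $F$ and has no constant or linear term. For $\mu^*$ we have $\pi=\pi^*:=(\frac1{2d},\frac1{2d})$. For $\mu$,
$$
\pi_+(x)-\pi_-(x)=\langle x,m\rangle+O(D(x)),\qquad \pi_+(x)+\pi_-(x)=x^\top\Sigma x+O(D(x)).
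$$
Taking expectations gives $|\mathbb E\pi(X)-\pi^*|=O(Z)$. Moreover,
$$
\mathbb E\langle X,m\rangle^2\le\|\Sigma\||m|^2,\qquad\mathbb E\big(X^\top\Sigma X-\tfrac1d\big)^2\le\|\Sigma\|V,\qquad\mathbb ED(X)^2\le\|\Sigma\|^{1/2}D .
$$
So $\mathbb E|\pi(X)-\pi^*|^2=o(1)Z$. Since $|\nabla\Pi(\pi^*)|=O(1/d)$, Taylor's formula gives $\mathbb E\Pi(\pi(X))=\Pi(\pi^*)+o(1)Z$.

Define
$$
\rho(v)=N\varphi(v)-v,\qquad a=\tfrac12\big(\rho(1)+\rho(-1)\big),\qquad c=\tfrac12\big(\rho(1)-\rho(-1)\big).
$$
Then $J(\mu^*)=a/d+\Pi(\pi^*)$. Since $\mathbb Eb+\bar z=|m|^2$, inequality (12) becomes
$$
J(\mu)-J(\mu^*)\ge\mathbb E\rho(b)-\tfrac ad+|m|^2+\tfrac\kappa4\mathbb E|z-\bar z|-o(1)Z.\tag{13}
$$

**Step 4: a pointwise bound.** Direct differentiation gives $N\varphi'\in[w_+,w_+e^\lambda]$ on $(0,1)$ and $N\varphi'\in[w_-e^{-\lambda},w_-]$ on $(-1,0)$. On both intervals $\varphi''\le\lambda\varphi'$. Hence
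$$
2a\ge w_+-w_-,\qquad2c\ge w_++e^{-\lambda}w_--2>0,\qquad\rho(-1)\ge1-w_- .
$$
Comparing $\rho$ with its chords gives, for $v\in[0,1]$,
$$
\rho(v)-av^2-cv\ge\big(a-\tfrac12\lambda e^\lambda w_+\big)v(1-v),
$$
$$
\rho(-v)-(a-c)v^2\ge\big(\rho(-1)-\tfrac12\lambda w_-\big)v(1-v).
$$
Both coefficients are positive, because $\lambda e^\lambda<1-w_-$ and $w_-\le1\le w_+$. Let $\gamma$ be the smaller one. Then on $[-1,1]$,
$$
\rho(v)\ge av^2+c\,(v_+-v_-^2)+\gamma|v|(1-|v|).
$$
Since $\mathbb Eb^2\ge1/d+V-\delta\zeta$, we obtain
$$
\mathbb E\rho(b)-\tfrac ad\ge aV+cQ+\gamma D_b-a\delta\zeta.\tag{14}
$$

**Step 5: conclude.** Put $Z'=|m|^2+V+|Q|+D_b+\mathbb E|z-\bar z|$. We have $\mathbb Eb=Q-\mathbb Eb_-(1-b_-)$, so $|\bar z|\le|m|^2+|Q|+D_b$. It follows that $\zeta\le Z'$ and $Z\le2Z'$. By (11), $Q\ge|Q|-8\delta Z'$. With $c_0=\min(1,a,c,\gamma,\kappa/4)$, inequalities (13) and (14) give
$$
0\ge J(\mu)-J(\mu^*)\ge\big(c_0-(a+8c)\delta-o(1)\big)Z' .
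$$
Choose $\delta$ small and then $d$ large, so that the coefficient is positive. Then $Z'=0$, and hence $Z=0$.

Since $D=0$, all inner products on the support of $\mu$ lie in $\{0,\pm1\}$, so the support lies on mutually orthogonal axes. Since $V=0$, there are $d$ axes, each of mass $1/d$. Since $m=0$, the two ends of each axis have equal mass. ∎

### A.6. Proof of Theorem 3.7

Put $\sigma=\kappa/(2C_1)$. Let $\mu_0$ be the law of $(\sqrt\sigma\,\chi,\sqrt{1-\sigma}\,U)$, where $\chi$ is a random sign and $U$ is independent and uniform on $\mathbb S^{d-2}$. Under $\mu_0$,
$$
\mathbb Es_1=0,\qquad\mathbb Es_1^2\le\sigma^2+\frac1{d-1},\qquad\mathbb E|s_1-s_2|\ge\sigma .
$$
The last bound follows by conditioning on the three signs and applying Jensen's inequality.

We have $\log(1+v)\le v$, and $e^{\lambda s}-1\le\lambda s+\frac12\lambda^2e^\lambda s^2$ for $|s|\le1$. Together with the debiasing form of (3), these give
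$$
J(\mu_0)\le\mathbb E\sum_ip_is_{(i)}+\frac{C_1}2\mathbb Es_1^2\le-\frac{\kappa\sigma}2+\frac{C_1}2\Big(\sigma^2+\frac1{d-1}\Big)\le-\frac{\kappa^2}{16C_1}.
$$
The data are perfectly alignable, so every minimizer has excess loss at most this value.

Now let $f$ be a minimizer, with mean $m$ and covariance matrix $\mathrm{Cov}$. Subtract $\langle X,m\rangle$ from every score. This preserves their order, and $\mathbb E\langle X,m\rangle=|m|^2$. By (5),
$$
\mathcal E(f)\ge\mathbb E\sum_ip_is_{(i)}\ge|m|^2-B\,\mathbb E|\langle X,Y-m\rangle|\ge-B\,\|\mathrm{Cov}\|^{1/2}.
$$
Comparing the two bounds gives $\|\mathrm{Cov}\|\ge\kappa^4/(16BC_1)^2$. Since $\operatorname{tr}\Sigma^2\ge\|\mathrm{Cov}\|^2$, the effective rank is bounded independently of $d$. ∎
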